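# The Best Residual of Stable Methods for Cardinality-Constrained Least Squares with Gaussian Data: A DC Approach

Claude

*Autonomous unpublished manuscript*

We study the minimization of $\|Ax-b\|^2$ subject to $\mathrm{card}(x)\le K$, where $A\in\Re^{m\times n}$ and $b$ have independent Gaussian entries, $n\sim\alpha m$, $K\sim(1-\epsilon)m$, $\alpha\ge2$, $\epsilon\le1/2$ and $m\to\infty$. A method is called stable if a small random perturbation of $b$ is unlikely to move its output far, uniformly in the dimension. Its running time and its dependence on $A$ are unrestricted. We prove that the smallest relative squared residual reachable by stable methods is

$$\exp\{-(1+o(1))\log(1/\epsilon)\log(\alpha^2/\epsilon)\},$$

where $o(1)\to0$ as $\alpha/\epsilon\to\infty$. The successive convex approximation method of Zheng, Sun, Li and Sun attains this exponent when it is run with a small parameter and warm-started along a bounded number of cardinality levels. For small $\epsilon$ the true optimum is $\alpha^{-\Theta(1/\epsilon)}$, so every stable method misses it by a factor exponential in $1/\epsilon$. The lower bound uses no complexity assumption. Its proof combines a smooth DC approximation of the cardinality function with a Ramsey argument.

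Key words: Cardinality constraint; least squares; DC approximation; successive convex approximation; stable algorithms; random instances

---

## 1. Introduction

Sparse approximation asks for a few columns of a matrix whose span passes close to a given vector. It is the cardinality-constrained quadratic program

$$(P)\qquad \min\ \|Ax-b\|^2\quad\text{s.t. }\ \|x\|_0\le K,$$

where $A\in\Re^{m\times n}$ and $\|x\|_0=\mathrm{card}(x)$. We write $v(P)$ for its optimal value. The problem is NP-hard (Natarajan (1995)), and large instances are usually treated by local methods.

Zheng et al. (2012) replaced $\|x\|_0$ by the DC function (difference of convex functions) $\sum_i\min\{1,|x_i|/t\}$ and solved the resulting problem by successive convex approximation (SCA). Their theory concerns convergence to KKT points; see also Le Thi et al. (2015) and Jiang et al. (2019). To judge the quality of the solutions, they drew $A$ and $b$ independently from the Gaussian distribution, with $n=2m$ or $n=4m$, and plotted the residuals of three methods against $K$. Such a comparison leaves two questions open. How far is SCA from the optimum, and could another local method do much better?

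We answer these questions asymptotically for the same model, with local methods represented by the class defined below. Throughout the paper,

$$A_{ij}\sim N(0,1/m),\qquad b\sim N(0,I_m),\qquad n=\lfloor\alpha m\rfloor,\qquad K=\lfloor(1-\epsilon)m\rfloor .$$

All entries are independent, and $\alpha\ge2$ and $0<\epsilon\le1/2$ are fixed while $m\to\infty$. For $0<\tau<1$, let

$$b_\tau=(1-\tau)b+\sqrt{1-(1-\tau)^2}\;b',$$

where $b'$ is an independent copy of $b$. A *method* is a sequence of measurable maps $x(A,b)\in\Re^n$. It is *stable* if, for every $\theta>0$,

$$\lim_{\tau\to0}\ \limsup_{m\to\infty}\ \Pr\{\|x(A,b)-x(A,b_\tau)\|>\theta\sqrt m\}=0.\tag{1}$$

Maps that are Lipschitz in $b$ with a constant independent of $m$ are stable. Examples are least squares with any uniformly strongly convex penalty, and learned networks of bounded depth with uniformly Lipschitz layers. Polynomials in $b$ of bounded degree with $\mathbb E\|x\|^2=O(m)$ are also stable. A stable method may be discontinuous, and it may spend unlimited time processing $A$.

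Our results are expressed through the exponent

$$\Gamma=\log(1/\epsilon)\,\log(\alpha^2/\epsilon).$$

Let $\delta>0$ be fixed and let $\alpha/\epsilon$ be sufficiently large.

- No stable method finds a feasible point with $\|Ax-b\|^2\le me^{-(1+\delta)\Gamma}$, except with vanishing probability. Moreover, any method that does find one changes its output by order $\sqrt m$ under every fixed relative perturbation of $b$, however small (Theorem 1).
- If $\epsilon\le1/400$, then $\alpha^{-8/\epsilon}\le v(P)/m\le\alpha^{-1/(10\epsilon)}$ with probability tending to one (Theorem 2).
- The refined SCA method of Zheng et al. (2012), run with small $t$ and continuation in the cardinality, is stable and reaches $me^{-(1-\delta)\Gamma}$ (Theorem 3).

Earlier results on the limits of algorithms for (P) are mostly of two kinds. Worst-case hardness is known under restrictions on the coherence (Çivril (2017)) or on the condition number (Lin et al. (2026)). Other results assume that $b$ is generated from a sparse signal (Gamarnik and Zadik (2022); Chandrasekaran et al. (2025)). For a Gaussian $b$ independent of $A$, Nakanishi-Ohno et al. (2016) compared several methods by the replica heuristic and by simulation. Venkataramanan et al. (2014) analyzed a greedy encoder when $K=o(m)$ and $n/m\to\infty$. We know of no earlier matching bounds for a class of algorithms when $K$, $m$ and $n$ are proportional.

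Our lower bound belongs to the overlap gap approach of Gamarnik and Sudan (2017). The closest work is that of Huang and Sellke (2025a), who used trees of correlated instances to find the exact threshold of Lipschitz algorithms for spin glasses. An extension to perceptron models has been announced by Huang, Sellke and Sun. The tree construction of Huang and Sellke (2025a) requires distances between outputs to concentrate, which (1) does not imply. We obtain the tree from a product of instances and the product Ramsey theorem instead.

Several other ingredients have precedents. Gamarnik and Kızıldağ (2023) used Ramsey's theorem for a one-level obstruction in number partitioning. That problem has a similar gap between an exponentially small optimum and the $\exp(-\Theta(\log^2n))$ value of Karmarkar and Karp (1982). Correlation inequalities were used to handle small success probabilities by Huang and Sellke (2025b). The gain in concentration from many nearly orthogonal vectors is an idea of Subag (2024). Our DC function plays the role of a verification function in control problems like that of El Alaoui et al. (2021).

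Section 2 introduces the DC function and its growth inequality. Section 3 proves the lower bound, and Section 4 estimates $v(P)$. Section 5 analyzes SCA with continuation, and Section 6 discusses the scope of the results.

We write "w.h.p." for "with probability tending to one as $m\to\infty$". Two standard facts are used without further comment (see Davidson and Szarek (2001)). First, a $c$-Lipschitz function of a standard Gaussian vector deviates from its mean by $u$ in a given direction with probability at most $e^{-u^2/(2c^2)}$. Second, the singular values of a standard Gaussian $a\times a'$ matrix, $a\ge a'$, lie within $\sqrt{a'}+u$ of $\sqrt a$ with probability at least $1-2e^{-u^2/2}$.

## 2. A Smooth DC Approximation to $\|x\|_0$

In this section we construct a DC underestimation of $\|x\|_0$ and bound its growth along directions that $A$ nearly annihilates.

For $\lambda\ge1$ and $z\in\Re$, let

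$$\Psi(z)=\log(1+e^{z^2/2-\lambda}),\qquad p=1-e^{-\Psi(z)},\qquad D=z^2p(1-p).$$

Then $\Psi'=zp$ and $\Psi''=p+D\ge1/(1+e^\lambda)$. Hence $y=zp$ is a smooth change of variable, and we regard $z$, $p$ and $D$ as functions of $(y,\lambda)$. With $\Psi^*$ the convex conjugate of $\Psi$, define

$$f_\lambda(y)=\Psi^*(y)-\tfrac12y^2,\qquad F_\lambda(y)=f_\lambda(y)/\lambda .$$

**Lemma 1** (i) *We have $-e^{-\lambda}\le F_\lambda\le1$ and $F_\lambda(0)\le0$. Hence $\sum_iF_\lambda(x_i/s)\le\|x\|_0$ for every $s>0$.*

(ii) *$y\,\partial_yF_\lambda=D/\lambda$ and $\partial_\lambda F_\lambda=(p-F_\lambda)/\lambda$.*

(iii) *If $0<\delta\le1$ and $\lambda\ge4/\delta$, then*

$$(1-1/\lambda)(p-F_\lambda)-\delta D\le3e^{3/\delta-\lambda}.$$

(iv) *Let $\lambda$ range over a compact interval. Then $f_\lambda$, $f_\lambda'$, $\Psi''$, $\Psi'''$ and the first and second partial derivatives of $(u,\lambda)\mapsto F_\lambda(e^uy)$ are uniformly bounded. As $|y|\to\infty$, we have $f_\lambda\to\lambda$, $f_\lambda'\to0$ and $p+D\to1$, uniformly in $\lambda$.*

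**Proof.** Let $H(p)=-p\log p-(1-p)\log(1-p)$. From $\Psi^*(y)=zy-\Psi(z)$ and $z^2/2=\lambda+\log\frac p{1-p}$ we obtain

$$f_\lambda=\lambda p-H(p)+D/2,\qquad f_\lambda'=z(1-p),\qquad\partial_\lambda f_\lambda=p.$$

So $f_\lambda$ is even, and on $[0,\infty)$ it increases from $-\log(1+e^{-\lambda})$ to $\lambda$. This gives (i) and (ii).

For (iii), note that $p-F_\lambda\le H(p)/\lambda$ and

$$H(p)\le\min\{p,1-p\}\Big(\Big|\log\frac p{1-p}\Big|+2\Big)\le p(1-p)(z^2+2\lambda+4).$$

The left side of (iii) is therefore at most $p(1-p)(3-\delta z^2/2)$. This is positive only if $z^2<6/\delta$, in which case $p\le e^{3/\delta-\lambda}$.

Part (iv) follows by differentiation, because $1-p\le e^{\lambda-z^2/2}$ and $\Psi''$ is bounded away from zero. □

We say that $\xi^1,\dots,\xi^k\in\Re^n$ form a *$\sigma$-simplex* if

$$\sum_a\xi^a=0\quad\text{and}\quad\big|\,\|\xi^a-\xi^{a'}\|^2/m-2\sigma^2\big|\le1/k\quad\text{for all }a\ne a'.$$

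The next inequality holds simultaneously at all points $y$. This is what will allow a method to depend on $A$ arbitrarily.

**Lemma 2** *Fix $\alpha$ and a compact interval $I\subset[1,\infty)$. There is a constant $C$ such that, for every $\zeta>0$, some integer $k\ge2$ has the following property. Let $q$ be any fixed nonnegative integer, and let $A'$ be an $(m-q)\times n$ matrix with independent $N(0,1/m)$ entries. For large $m$, with probability at least $1-e^{-m}$,*

$$\frac1k\sum_{a,i}\big[f_\lambda(y_i+\xi_i^a)-f_\lambda(y_i)\big]\ \ge\ \frac{\sigma^2}2\Big(m-\sum_i(p_i+D_i)\Big)-\frac{\sigma\sqrt m}k\sum_a\|A'\xi^a\|-(C\sigma^3+\zeta)m\tag{2}$$

*for all $\lambda\in I$, $y\in\Re^n$, $\sigma\in[0,1]$ and all $\sigma$-simplices $\xi^1,\dots,\xi^k$. Here $p_i$ and $D_i$ are evaluated at $(y_i,\lambda)$.*

**Proof.** In this proof, $C$ denotes constants depending only on $\alpha$ and $I$. Let $\nu\in(0,1)$. We first fix $\sigma$ and pairs $(y_i,\lambda_i)\in\Re\times I$. Put $G=\sqrt mA'$ and

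$$\varphi_i(u)=f_{\lambda_i}(y_i+u)-f_{\lambda_i}(y_i)-f'_{\lambda_i}(y_i)u,\qquad W(\xi)=\sum_i\varphi_i(\xi_i)+\sigma\|G\xi\|.$$

Let $X=\{\xi:\ |\,\|\xi\|/\sqrt m-\sigma|\le2\nu\}$.

*One vector.* Let $g\in\Re^n$, $g'\in\Re^{m-q}$ and $g''\in\Re$ be independent standard Gaussians, independent of $G$. The comparison inequality of Gordon (1988) states that, for compact $X$ and continuous $\psi$,

$$\mathbb E\min_X\big[\psi(\xi)+\|G\xi\|+g''\|\xi\|\big]\ge\mathbb E\min_X\big[\psi(\xi)+g^T\xi+\|g'\|\|\xi\|\big].$$

Scaling by $\sigma$, and adding and subtracting $\|\xi\|^2/2$, we get

$$\mathbb E\min_XW\ge\mathbb E\min_X\Big[\sigma\|g'\|\|\xi\|-\tfrac12\|\xi\|^2\Big]+\sum_i\mathbb E\min_u\Big[\varphi_i(u)+\tfrac12u^2+\sigma g_iu\Big]-C\sqrt m .$$

For large $m$, the first term is at least $\sigma^2m/2-C\nu m$. Since

$$\varphi_i(u)+\tfrac12u^2=\Psi^*(y_i+u)-\Psi^*(y_i)-z_iu,$$

the $i$th minimum equals $\Psi(z_i)-\Psi(z_i-\sigma g_i)-\sigma g_iy_i$. Taylor's formula and Lemma 1(iv) now give

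$$\mathbb E\min_XW\ge\frac{\sigma^2}2\Big(m-\sum_i(p_i+D_i)\Big)-C(\sigma^3+\nu)m.\tag{3}$$

*Many vectors.* Let $\Theta(G)$ be the minimum of $k^{-1}\sum_a W(\xi^a)$ over all matrices $[\xi^1,\dots,\xi^k]$ with columns in $X$ and operator norm at most $\sqrt{2m}$. Then $\Theta\ge\min_XW$. For every such matrix and every perturbation $G'$,

$$\frac1k\sum_a\|G'\xi^a\|\le\sqrt{2m/k}\,\|G'\|_F.$$

So $\Theta$ is $\sqrt{2m/k}$-Lipschitz. It falls below the right side of (3) by more than $\nu m$ with probability at most $e^{-k\nu^2m/4}$.

*All parameters.* By Lemma 1(iv), $|\varphi_i(u)|\le C(1+|u|)$. Also, $\varphi_i\to0$ on bounded sets and $p_i+D_i\to1$ as $|y_i|\to\infty$. Hence there is a finite set $\mathcal N\subset\Re\times I$, independent of $k$ and $m$, with the following property. Every pair $(y_i,\lambda_i)$ can be replaced by a member of $\mathcal N$ so that $\varphi_i(u)$ changes by at most $\nu(1+u^2)$ for all $u$, and $p_i+D_i$ changes by at most $\nu$.

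Restrict $\sigma$ to multiples of $\nu$. There are then at most $2|\mathcal N|^n/\nu$ parameter choices. For a sufficiently large $k\ge3/\nu^2$, the bound on $\Theta$ holds for all of them with probability at least $1-e^{-m}$.

Now take any $\sigma$-simplex. Its Gram matrix divided by $m$ is $\sigma^2P-\frac12PEP$, where $P=I_k-ee^T/k$ with $e$ the all-one vector, and $|E_{aa'}|\le1/k$. This matrix has norm at most $2$, and its diagonal entries are within $3/k$ of $\sigma^2$. So the simplex is admissible in the definition of $\Theta$ after $\sigma$ is rounded down to a multiple of $\nu$.

Rounding down decreases $\sigma\|G\xi^a\|$, and the other roundings cost at most $C\nu m$. The linear parts of the $\varphi_i$ cancel because $\sum_a\xi^a=0$. Choosing $\nu$ small in terms of $\zeta$ proves (2). □

## 3. A Lower Bound for Stable Methods

We first show that certain arrays of sparse vectors do not exist. We then show that a method with too small a residual would produce one.

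### 3.1 Arrays of Sparse Vectors

An *array* is a family $x(j)\in\Re^n$ indexed by $j\in\{1,\dots,k\}^L$. Write $\langle\cdot\rangle$ for the average over $j$, and let $\mathrm{Var}(x)=\langle\|x-\langle x\rangle\|^2\rangle$.

The array is *$\theta$-fine* if $\|x(j)-x(j')\|\le2\theta\sqrt m$ whenever $j$ and $j'$ differ in one position. It is *$\kappa$-homogeneous* if $\|x(j)-x(j')\|^2$ varies by at most $\kappa m$ among pairs with the same pattern $(\mathrm{sign}(j_\ell-j'_\ell))_{\ell\le L}$.

Given $0<\delta\le1/10$ and $0<\bar v\le1$, define

$$T=\frac{\log(1/\epsilon)+3\delta}{1-\delta},\qquad\lambda_-=\log\alpha+\frac4\delta,\qquad\lambda_+=\lambda_-+T,$$

$$s_*^2=\bar v\,e^{-(1+\delta)(\lambda_+^2-\lambda_-^2)},\qquad\eta=\frac{\delta\epsilon s_*}2.\tag{4}$$

**Lemma 3** *There is $\theta>0$, depending only on $\alpha,\epsilon,\delta,\bar v$, such that for every $L$ there are $k\ge2$ and $\kappa>0$ with the following property. For $A'$ as in Lemma 2 and large $m$, with probability at least $1-e^{-m}$, no $\theta$-fine and $\kappa$-homogeneous array of $K$-sparse vectors satisfies*

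$$\mathrm{Var}(x)\ge\bar vm\quad\text{and}\quad\mathrm{Var}(A'x)\le\eta^2m .$$

**Proof.** The constants in $O(\cdot)$ below depend only on $\alpha,\epsilon,\delta,\bar v$, and $\theta$ is taken small in terms of them. Apply Lemma 2 with $I=[\lambda_-,\lambda_+]$ and $\zeta=\delta\epsilon/(8L)$. This determines $k$, and we put $\kappa=s_*^2/(4k)$. Suppose that (2) holds and that an array as described exists.

*Scales.* Let $M_\ell$ be the average of $x(j)$ over $j_{\ell+1},\dots,j_L$. Thus $M_0=\langle x\rangle$ and $M_L=x$. Define

$$\sigma_\ell^2=\frac{\langle\|M_\ell-M_{\ell-1}\|^2\rangle}m,\qquad e_\ell^2=\frac{\langle\|A'(M_\ell-M_{\ell-1})\|^2\rangle}m,\qquad s_\ell^2=s_*^2+(1+\delta)\sum_{l>\ell}\sigma_l^2 .$$

Orthogonality of martingale increments gives $\sum\sigma_\ell^2\ge\bar v$ and $\sum e_\ell^2\le\eta^2$. Fineness gives $\sigma_\ell\le2\theta$.

Let $\ell_0\ge1$ be the first index with $s_{\ell_0}^2\le\bar v$. For $\ell\ge\ell_0$, define $\lambda_\ell\in I$ by

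$$s_\ell^2=\bar v\,e^{-(1+\delta)(\lambda_\ell^2-\lambda_-^2)} .$$

Then $\lambda_{\ell_0}=\lambda_-+O(\theta^2)$ and $\lambda_L=\lambda_+$. For $\ell>\ell_0$, the increment $h_\ell=\lambda_\ell-\lambda_{\ell-1}$ is $O(\theta^2)$, and

$$\frac{\sigma_\ell^2}{2s_\ell^2}=\lambda_\ell h_\ell+O(h_\ell^2),\qquad\log\frac{s_{\ell-1}}{s_\ell}=(1+\delta)\lambda_\ell h_\ell+O(h_\ell^2).\tag{5}$$

*The increments form simplices.* Fix $j_1,\dots,j_{\ell-1}$ and two values $a<a'$ of $j_\ell$. Let $U,U'$ be uniform samples of $x(j)$ with this prefix and $j_\ell=a$. Define $V,V'$ likewise for $a'$, with all four samples independent. The squared distance between the two corresponding values of $M_\ell$ is

$$\mathbb E\|U-V\|^2-\tfrac12\mathbb E\|U-U'\|^2-\tfrac12\mathbb E\|V-V'\|^2 .$$

By homogeneity, this varies by at most $2\kappa m$ over all prefixes and all pairs $a<a'$. Its average is $2\sigma_\ell^2mk/(k-1)$. We may assume $\sigma_\ell/s_\ell\le1/4$. Since $\frac1{2k}+\frac1{8(k-1)}\le\frac1k$, the $k$ values of $(M_\ell-M_{\ell-1})/s_\ell$ at each prefix form a $(\sigma_\ell/s_\ell)$-simplex.

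*Growth of the DC function.* Let

$$\Pi_\ell=\frac1m\Big\langle\sum_iF_{\lambda_\ell}(M_{\ell,i}/s_\ell)\Big\rangle .$$

Fix $\ell>\ell_0$. For a function $w(y,\lambda)$, abbreviate $[w]=m^{-1}\langle\sum_iw(M_{\ell-1,i}/s_\ell,\lambda_\ell)\rangle$. By Lemma 1(ii), (iv) and (5), the change of parameters contributes

$$[F]-\Pi_{\ell-1}=h_\ell\big((1+\delta)[D]+[p-F]/\lambda_\ell\big)+O(h_\ell^2).$$

Dividing (2) by $m\lambda_\ell$ and averaging over prefixes, we find that the increment contributes

$$\Pi_\ell-[F]\ge h_\ell\big(1-[p]-[D]\big)-\frac{\sigma_\ell e_\ell}{2s_\ell^2}-O(h_\ell^{3/2})-\zeta .$$

The coefficients of $h_\ell$ in these two relations add up to

$$1-[F]-\big[(1-1/\lambda_\ell)(p-F)-\delta D\big].$$

By Lemma 1(iii), the last bracket is at most $3\alpha e^{3/\delta-\lambda_\ell}\le\delta e^{\lambda_--\lambda_\ell}$. Since $[F]=\Pi_{\ell-1}+O(h_\ell)$, it follows that

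$$1-\Pi_\ell\le e^{-h_\ell}(1-\Pi_{\ell-1})+\delta h_\ell e^{\lambda_--\lambda_\ell}+\frac{\sigma_\ell e_\ell}{2s_\ell^2}+O(h_\ell^{3/2})+\zeta.\tag{6}$$

*Summation.* Lemma 1(i) gives $1-\Pi_{\ell_0}\le1+\delta$ and $1-\Pi_L\ge1-K/m\ge\epsilon$. We also have $\sum h_\ell^{3/2}=O(\theta)$. Because $s_{\ell-1}^2\le2s_\ell^2$,

$$\sum_\ell\frac{\sigma_\ell^2}{s_\ell^4}\le2\sum_\ell\Big(\frac1{s_\ell^2}-\frac1{s_{\ell-1}^2}\Big)\le\frac2{s_*^2}.$$

So $\sum\sigma_\ell e_\ell/(2s_\ell^2)\le\eta/s_*$ by the Cauchy–Schwarz inequality. Multiplying (6) by $e^{\lambda_\ell-\lambda_+}$ and summing, we obtain

$$\epsilon\le(1+\delta+\delta T)e^{-T}+\eta/s_*+L\zeta+O(\theta).$$

The first term is at most $e^{\delta-(1-\delta)T}=\epsilon e^{-2\delta}\le(1-\delta)\epsilon$. The next two add up to $5\delta\epsilon/8$. This is a contradiction for small $\theta$, and the choice of $\theta$ does not depend on $L$. □

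### 3.2 From a Method to an Array

We use two published results.

*Reverse Hölder inequality* (Chen et al. (2015), Theorem 1, with all exponents $1/2$). Let $g_1,\dots,g_L$ be jointly Gaussian vectors whose covariance matrix dominates one half of its block diagonal part. Then, for all Borel sets $B_\ell$,

$$\Pr\{g_\ell\in B_\ell\text{ for all }\ell\}\ge\prod_\ell\Pr\{g_\ell\in B_\ell\}^2.$$

*Product Ramsey theorem* (Graham et al. (1990), Section 5.1). Given $L$, $k$ and a finite set of colors, there is $N$ with the following property. Color the products of $L$ two-element subsets of $\{1,\dots,N\}$ in any way. Then there are sets $I_1,\dots,I_L$ of size $k+1$ such that all such products inside $I_1\times\dots\times I_L$ have the same color.

For $\delta>0$, let

$$\mathcal G_\delta=\{x\in\Re^n:\ \|x\|_0\le K,\ \ \|Ax-b\|^2\le me^{-(1+\delta)\Gamma}\}.$$

**Theorem 1** *For every $\delta>0$ there is $C_\delta$ such that, whenever $\alpha/\epsilon\ge C_\delta$, the following statements hold for some $\theta=\theta(\alpha,\epsilon,\delta)>0$.*

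(i) *For every $\tau\in(0,1/2]$ there is $c>0$ such that, for all large $m$ and all measurable maps $x$ and $y$,*

$$\Pr\{x(A,b)\in\mathcal G_\delta\ \text{ and }\ \|x(A,b)-y(A,b_\tau)\|\le\theta\sqrt m\}\le e^{-cm}.$$

(ii) *The output of any stable method is w.h.p. at distance more than $\theta\sqrt m/2$ from $\mathcal G_\delta$.*

**Proof.** (i) A union bound over sets of $2m$ columns gives an absolute constant $C_0\ge1$ such that, except with exponentially small probability,

$$\|Au\|^2\le C_0\log\alpha\,\|u\|^2\quad\text{whenever }\|u\|_0\le2m.\tag{7}$$

Set $\bar v=1/(25C_0\log\alpha)$. Choose $\delta'\le1/10$ with $(1+\delta')(1+6\delta')^2<1+\delta$. Take $\eta$ from (4) and $\theta$ from Lemma 3, with $\delta'$ in place of $\delta$. Since $T\le(1+6\delta')\log(1/\epsilon)$,

$$\log\frac1{\eta^2}=(1+\delta')T(T+2\lambda_-)+\log\frac4{\delta'^2\epsilon^2\bar v}\le(1+\delta)\Gamma$$

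once $\alpha/\epsilon$ is large enough. So every member of $\mathcal G_\delta$ has residual at most $\eta\sqrt m$. Let $\pi$ denote the probability in (i).

*Many directions at once.* Put $L=\lfloor1/(2\tau)\rfloor$, so that $1/4\le L\tau\le1/2$. With independent standard Gaussian vectors $g_0,\dots,g_L,g'$, write

$$b=\sqrt{1-L\tau}\,g_0+\sqrt\tau\,(g_1+\dots+g_L).$$

Let $B_\ell$ be the event that $x(A,b)\in\mathcal G_\delta$ and

$$\big\|x(A,b)-y\big(A,\ b-\sqrt\tau g_\ell+\sqrt\tau g'\big)\big\|\le\theta\sqrt m.$$

Each $B_\ell$ has probability $\pi$. Given $(A,b,g')$, the event $B_\ell$ depends only on $g_\ell$, and its conditional probability is the same for all $\ell$. The conditional covariance of $(g_1,\dots,g_L)$ is $(I_L-\tau ee^T)\otimes I_m$. It dominates one half of the identity, and hence one half of its block diagonal part. The reverse Hölder inequality and Jensen's inequality give

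$$\Pr(B_1\cap\dots\cap B_L)\ge\pi^{2L}.$$

*A product of instances.* Take $k$ and $\kappa$ from Lemma 3, and let $N$ be an integer, specified below, that does not depend on $m$. Replace each $g_\ell$, $1\le\ell\le L$, by independent copies $g_{\ell,1},\dots,g_{\ell,N}$. For $j\in\{1,\dots,N\}^L$, form $b(j)$ from $g_0,g_{1,j_1},\dots,g_{L,j_L}$, and put $x(j)=x(A,b(j))$.

Let $\mathcal B$ be the event that $B_1\cap\dots\cap B_L$ holds for every $j$. If an event has probability $\beta$, then by Jensen's inequality it holds for all $N$ copies of one independent variable with probability at least $\beta^N$. Applying this $L$ times gives

$$\Pr(\mathcal B)\ge\pi^{2LN^L}.\tag{8}$$

Suppose that $\mathcal B$ occurs. If $j$ and $j'$ differ only in position $\ell$, then $x(j)$ and $x(j')$ are within $\theta\sqrt m$ of the same value of $y$. So the array is $\theta$-fine, and its diameter is at most $2L\theta\sqrt m$.

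Color each product of two-element sets by the matrix of squared distances between its $2^L$ vectors, listed lexicographically and rounded down to multiples of $\kappa m$. The number of colors does not depend on $N$ or $m$. Choose $N$ by the product Ramsey theorem, take $I_1,\dots,I_L$, and delete the largest element of each $I_\ell$.

Any remaining pair $j,j'$ lies in a product of the common color in which $j_\ell$ is the smaller element whenever $j_\ell=j'_\ell$. The position of the pair in that product depends only on its sign pattern. The remaining array is therefore $\kappa$-homogeneous.

*The two variances.* Let $A'$ be the projection of $A$ onto the orthogonal complement of $g_0$ and all the $g_{\ell,a}$, written in an orthonormal basis chosen independently of $A$. It is a Gaussian matrix as in Lemma 2, with $q=NL+1$. The projection annihilates every $b(j)$, so $\mathrm{Var}(A'x)\le\eta^2m$.

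Except with exponentially small probability, $\|g_{\ell,a}-g_{\ell,a'}\|^2\ge m$ for all $\ell$ and $a\ne a'$. In that case, on the remaining array,

$$\mathrm{Var}(b)\ge L\tau\,\frac{k-1}{2k}\,m\ge\frac m{16}.$$

As $\eta\le1/20$, we get $\mathrm{Var}(Ax)\ge m/25$. Applying (7) to the differences $x(j)-x(j')$ gives $\mathrm{Var}(x)\ge\bar vm$.

By Lemma 3, $\Pr(\mathcal B)$ is therefore exponentially small, with a bound independent of $x$ and $y$. Now (8) proves (i).

(ii) Let $y$ be stable, and let $x(A,b)$ be a measurable choice of a point of $\mathcal G_\delta$ nearest to $y(A,b)$, or zero if $\mathcal G_\delta$ is empty. By (i),

$$\Pr\{\mathrm{dist}(y(A,b),\mathcal G_\delta)\le\theta\sqrt m/2\}\le e^{-cm}+\Pr\{\|y(A,b)-y(A,b_\tau)\|>\theta\sqrt m/2\}.$$

Let $m\to\infty$ and then $\tau\to0$. □

The bound in (i) is uniform over the maps. It therefore covers randomized methods that use the same seed in both runs.

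## 4. The Optimal Value

We now show that the global optimum lies far below the level in Theorem 1. The proof combines a second moment estimate with concentration, in the manner of Frieze (1990).

**Theorem 2** (i) *W.h.p., $v(P)\ge m\alpha^{-8/\epsilon}$.*

(ii) *If $\epsilon\le1/400$, then w.h.p. $v(P)\le m\alpha^{-1/(10\epsilon)}$.*

**Proof.** (i) On a fixed support of size $K$, the squared residual has the $\chi^2_d$ distribution with $d=m-K\ge\epsilon m$. For $\beta=\alpha^{-8/\epsilon}$,

$$\Pr\{\chi_d^2\le\beta m\}\le(e\beta/\epsilon)^{d/2}\le\alpha^{-3m}.$$

There are at most $(e\alpha)^m\le\alpha^{5m/2}$ supports.

(ii) Let $m$ be large. There are at least $\alpha^{0.9m}$ supports of size $K$. For each support $S$, the number of supports $S'$ with $|S\setminus S'|<m/100$ is at most

$$(100e)^{m/100}(100e\alpha)^{m/100}\le\alpha^{m/5}.$$

A greedy choice gives a family $\mathcal S$ of at least $\alpha^{m/2}$ supports whose pairwise intersections have size at most $K-m/100$.

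Let $\mu$ be the law of a uniform unit vector $u$ supported on a uniform member of $\mathcal S$. In this proof, put $\eta=\alpha^{-1/(8\epsilon)}\le2^{-50}$ and

$$w_u=\sqrt{(1-\eta)m}\,Au-\sqrt\eta\,b,\qquad Z=\mu\{u:\ \|w_u\|\le\eta\sqrt m\}.$$

Each $w_u$ is standard Gaussian. If $q=u^Tu'$, then $w_u$ and $w_{u'}$ have correlation $\rho=\eta+(1-\eta)q$.

Let $R(q)$ be the probability that both have norm at most $\eta\sqrt m$, divided by $(\mathbb EZ)^2$. Bounding the Gaussian densities on the ball, and using $\mathbb EZ\ge(\eta/2)^m$, gives

$$R(q)\le\min\{e^{\eta^2m}(1-\rho^2)^{-m/2},\ (2/\eta)^m\}.\tag{9}$$

*Equal supports.* Here $q$ has density at most $\sqrt K(1-q^2)^{(K-3)/2}$, and $1-\rho^2\ge(1-\eta)(1-q^2)$. Take the geometric mean of the two bounds in (9), with weight $(K-3)/m$ on the first. This yields

$$\mathbb ER\le2\sqrt K\,e^{2\eta m}(2/\eta)^{2\epsilon m}\le\alpha^{m/2}.$$

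So equal supports contribute at most $1$ to $\mathbb EZ^2/(\mathbb EZ)^2$.

*Distinct supports.* Since $1+\rho\ge(1+q)(1+\eta-2\eta q)$ and $4\eta|q|\le q^2/200+800\eta^2$,

$$1-\rho^2\ge(1-q^2)(1-\eta^2-2\eta|q|)\ge(1-q^2)e^{-2\eta^2-4\eta|q|}\ge e^{-802\eta^2}(1-q^2)^{1.005}.$$

Let the intersection have size $k$, and put $a=1.005m/2$. In terms of rising factorials,

$$\mathbb Eq^{2j}=\frac{(1/2)_j(k/2)_j}{(K/2)_j^2}.$$

Since $a+k/2\le K-2$, we have $(a+i)(k/2+i)\le(K/2-1+i)^2$ for all $i\ge0$. Therefore

$$\mathbb E(1-q^2)^{-a}\le\sum_{j\ge0}\frac{(a)_j(k/2)_j}{(K/2)_j^2}\le\sum_{j\ge0}\Big(\frac{K/2-1}{K/2-1+j}\Big)^2\le K.$$

Together, the two cases give

$$\Pr\{Z>0\}\ge(1+Ke^{402\eta^2m})^{-1}\ge e^{-450\eta^2m}.$$

The minimum of $\|w_u\|$ over $K$-sparse unit vectors is a $1$-Lipschitz function of $(\sqrt mA,b)$. Its mean is thus at most $31\eta\sqrt m$, and w.h.p. it is at most $32\eta\sqrt m$. Finally, $w_u/\sqrt\eta=Ax-b$ for a multiple $x$ of $u$. Hence $v(P)\le2^{10}\eta m\le m\alpha^{-1/(10\epsilon)}$. □

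**Corollary 1** *There is an absolute constant $\epsilon_0>0$ such that the following holds for $\epsilon\le\epsilon_0$ and $\alpha\ge2$. Every stable method with $K$-sparse output satisfies, w.h.p.,*

$$\|Ax-b\|^2\ge\alpha^{1/(20\epsilon)}\,v(P).$$

*Moreover, there is $\theta>0$ such that, for every fixed $\tau\in(0,1/2]$, the global minimizers for $b$ and $b_\tau$ are w.h.p. more than $\theta\sqrt m$ apart.*

**Proof.** For small $\epsilon$, we have $2\Gamma\le(\log\alpha)/(20\epsilon)$ for all $\alpha\ge2$. Apply Theorem 2(ii) and Theorem 1 with $\delta=1$. For the second statement, take both $x$ and $y$ to be a measurable choice of global minimizer. □

## 5. Successive Convex Approximation with Continuation

In this section we describe a method that attains the exponent $\Gamma$ and verify that it is stable.

### 5.1 The Method

Given $t>0$ and a current point $y$, let $\omega_i$ be $\mathrm{sign}(y_i)$ multiplied by $0$, $1/2$ or $1$ according as $|y_i|<t$, $|y_i|=t$ or $|y_i|>t$. Put

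$$w_i(x_i)=(|x_i|-\omega_ix_i)/t+|\omega_i|.$$

For a cardinality bound $K'$, the refined SCA method (Algorithm 2 of Zheng et al. (2012)) moves from $y$ to a solution of

$$\min\ \|Ax-b\|^2\quad\text{s.t. }\sum_iw_i(x_i)\le K',\quad w_i(x_i)\le1,\ \ i=1,\dots,n.\tag{10}$$

It stops when the iterate repeats. Their rounding step then keeps the $K'$ largest entries in absolute value and refits by least squares. We add only an outer loop.

**Algorithm 1 (SCA with Continuation)**

*Step 0.* Choose an integer $J$ and put $K_j=\lfloor jK/J\rfloor$. Set $x^0=0$ and $j=0$.

*Step 1.* Run the refined SCA method from $x^j$ with bound $K_{j+1}$ and with $t$ small enough for Lemma 4. Round and refit to obtain $x^{j+1}$.

*Step 2.* Increase $j$ by one. If $j<J$, return to Step 1. Otherwise output $x^J$.

Let $S_j$ be the support of $x^j$, let $r_j=b-Ax^j$, and let $a_i$ be the $i$th column of $A$.

**Lemma 4** *Let $m$ be large. Almost surely, for all sufficiently small $t$, Step 1 solves (10) twice and enlarges $S_j$ by the $K_{j+1}-K_j$ indices with the largest values of $|a_i^Tr_j|$.*

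**Proof.** Almost surely, every support of size at most $K$ has independent columns and nonzero least squares coefficients, and the absolute correlations of the other columns with its residual are distinct and nonzero.

Let $t<\min_{i\in S_j}|x_i^j|$. In (10), the variables in $S_j$ are only required to keep their signs. The others have the form $tu$, where $u$ lies in the polytope

$$\|u\|_\infty\le1,\qquad\|u\|_1\le K_{j+1}-K_j.$$

Ignore the sign conditions and minimize over the variables in $S_j$. The objective becomes

$$\|r_j\|^2-2t\,r_j^TAu+t^2\|P^\perp Au\|^2,$$

where $P^\perp$ projects onto the orthogonal complement of the columns in $S_j$.

The linear term has a unique minimizer on the polytope, the vertex with $u_i=\mathrm{sign}(a_i^Tr_j)$ on the stated indices. For small $t$, this vertex is the unique minimizer of the whole expression. The variables in $S_j$ move by $O(t)$, so they keep their signs and stay above $t$ in absolute value.

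The next feasible set contains this solution. It is contained in the first feasible set, because for a new index $w_i\le1$ implies $|x_i|/t\le w_i$. So the iterate repeats, and rounding keeps its support. □

In this limit Algorithm 1 coincides with orthogonal matching pursuit in batches. Its recovery properties were studied by Liu and Temlyakov (2012) and Wang et al. (2012).

### 5.2 Residual and Stability

**Theorem 3** *For every $\delta>0$ there is $C_\delta$ such that, whenever $\alpha/\epsilon\ge C_\delta$, the following statements hold for every fixed $J\ge J_0(\alpha,\epsilon,\delta)$.*

(i) *W.h.p., $\|Ax^J-b\|^2\le me^{-(1-\delta)\Gamma}$.*

(ii) *Algorithm 1 is stable.*

**Proof.** Put $u_j=r_j/\|r_j\|$, and call $\sqrt m|a_i^Tu_j|$ the *score* of $i\notin S_j$ at stage $j$. Let $z_j$ be the smallest score selected at that stage. Write $\gamma$ for the standard Gaussian measure, and let

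$$\mathcal C_j=\{a\in\Re^m:\ |a^Tu_l|\le z_l\text{ for all }l<j\},\qquad E_j=\mathrm{span}(b,A_{S_j}).$$

Condition on $b$, on the first $j$ selections and on the selected columns. By induction, the remaining vectors $\sqrt ma_i$ are independent with law $\gamma(\cdot\mid\mathcal C_j)$. Thus $\gamma(\mathcal C_{j+1})/\gamma(\mathcal C_j)$ is distributed as the $(K_{j+1}-K_j)$th largest of $n-K_j$ uniform variables. It follows that, in probability,

$$\gamma(\mathcal C_j)=1-K_j/n+o(1).\tag{11}$$

Both $\mathcal C_j$ and the scores involve only projections onto $E_j$. So the components of the newly selected vectors $\sqrt ma_i$ in $E_j^\perp$ form a standard Gaussian matrix $N_j$ with $m-K_j-1$ rows. It is independent of the vector $\xi$ of their signed scores. Therefore

$$\frac{\|r_{j+1}\|^2}{\|r_j\|^2}=\min_v\big[(1-\xi^Tv)^2+\|N_jv\|^2\big].$$

Restrict $v$ to multiples of $\xi$, and write $d_j=1-j(1-\epsilon)/J$. This gives

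$$\frac{\|r_j\|^2}{\|r_{j+1}\|^2}\ge1+\frac{\|\xi\|^4}{\|N_j\xi\|^2}\ge1+(1-o(1))\,z_j^2\,\frac{d_j-d_{j+1}}{d_j}.\tag{12}$$

(i) We may assume $\delta<1$. Let $\nu=\delta/2$ and $g\sim N(0,1)$. All statements below hold w.h.p. By (11),

$$\Pr\{|g|>z_j\}\le1-\gamma(\mathcal C_{j+1})\le1/\alpha.\tag{13}$$

In particular $z_j^2\ge0.45$. For large $J$, (12) then shows that $\|r_j\|^2\le\nu\|r_l\|^2$ whenever $d_l\ge\nu^{-3}d_j$.

Suppose that $d_j\le\nu^3$, and choose $l$ with $\nu^{-3}d_j\le d_l\le2\nu^{-3}d_j$. The projection of $u_j$ onto $E_l$ has length $\|r_j\|/\|r_l\|\le\sqrt\nu$. Under $\gamma(\cdot\mid\mathcal C_l)$, the variable $a^Tu_j$ is therefore the sum of a centered Gaussian of variance at least $1-\nu$ and an independent variable. Shifting a centered Gaussian can only increase its two-sided tail. Hence, by (11),

$$\Pr\{\sqrt{1-\nu}\,|g|>z_j\}\le1-\frac{\gamma(\mathcal C_{j+1})}{\gamma(\mathcal C_l)}\le\frac{2d_l}\alpha\le\frac{4d_j}{\nu^3\alpha}.\tag{14}$$

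The inequality $\Pr\{|g|>z\}\le\beta$ implies $z^2\ge(2-\nu)\log(1/\beta)-C_\nu$ for a constant $C_\nu$. Use (14) when $d_j\le\nu^3$ and (13) otherwise. After enlarging $C_\nu$, we have for all $j<J$

$$z_j^2\ge(2-3\nu)\log(\alpha/d_j)-C_\nu .$$

Insert this in (12), take logarithms and sum. For large $J$, comparison with the integral gives

$$\log\frac m{\|r_J\|^2}\ge\int_\epsilon^1\big[(2-3\nu)\log(\alpha/s)-C_\nu\big]\frac{ds}s-1=\Big(1-\frac{3\nu}2\Big)\Gamma-C_\nu\log\frac1\epsilon-1.$$

This is at least $(1-\delta)\Gamma$ when $\alpha/\epsilon$ is large enough.

(ii) Constants in this part may depend on $\alpha,\epsilon,J$. The following properties hold w.h.p. for all $j\le J$.

(a) $\|A\|\le C$ and $c\sqrt m\le\|r_j\|\le2\sqrt m$.

(b) The smallest singular value of $A_{S_J\cup B}$ is at least $c$ for every $B$ with $|B|\le cm$.

(c) For each fixed $\beta>0$, an interval of length $\beta$ contains at most $2\beta n$ scores of stage $j$. The squares of any $\beta m$ of these scores sum to at most $C\sqrt\beta\,m$.

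The lower bound in (a) is Theorem 2(i).

For (b), orthogonalize the batches in order and put $B\setminus S_J$ last. This gives a block triangular matrix of bounded norm with $J+1$ diagonal blocks. The singular values of the first $J$ blocks are at least the smallest singular values of the matrices $N_j/\sqrt m$, which exceed $\epsilon/3$. The projections of the unselected columns onto $E_J^\perp$ are independent Gaussian vectors in dimension at least $\epsilon m-1$. For small $c$, a union bound over $B$ then bounds the singular values of the last block below by $\sqrt\epsilon/2$. Back substitution proves (b).

For (c), $\gamma(\mathcal C_j)\ge1/2$ by (11). So the scores are conditionally independent and identically distributed, with density at most twice that of $|g|$. The first claim follows from uniform convergence of their empirical distribution function. The second follows from the Cauchy–Schwarz inequality, since their fourth powers sum to $O(m)$.

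Let primes refer to the run on $b_\tau$, for which (a)–(c) also hold. Call a quantity *negligible* if, for each small fixed $\tau$, it is w.h.p. bounded by a number that tends to zero with $\tau$. Thus $\|b-b_\tau\|/\sqrt m$ is negligible. We show by induction that $|S_j\triangle S_j'|/m$ and $\|x^j-x'^j\|/\sqrt m$ are negligible.

Suppose that the first of these is negligible, as it is for $j=0$. Let $\hat x$ and $\hat x'$ be the least squares fits of $b$ and $b_\tau$ on $S_j\cup S_j'$. By (b),

$$\|\hat x-x^j\|\le c^{-2}\|A_{S_j'\setminus S_j}^Tr_j\|,\qquad\|\hat x'-x'^j\|\le c^{-2}\|A_{S_j\setminus S_j'}^Tr_j'\|,\qquad\|\hat x-\hat x'\|\le c^{-1}\|b-b_\tau\|.$$

By (c), $\|x^j-x'^j\|/\sqrt m$ is negligible. By (a), so is $\|u_j-u_j'\|$. Hence, outside a negligible fraction of exceptional indices, the scores in the two runs are both defined and differ by at most a number $\beta(\tau)$ that tends to zero with $\tau$.

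Let $B$ and $B'$ be the batches selected at stage $j$. The sets $B\setminus B'$ and $B'\setminus B$ have equal size. If one of them consists of exceptional indices, then $|B\triangle B'|/m$ is negligible. Otherwise, comparing nonexceptional members of the two sets shows that each of them has a score within $2\beta(\tau)$ of $z_j$. Property (c) then gives the same conclusion.

This completes the induction, and the case $j=J$ is (1). □

## 6. Concluding Remarks

Theorems 1 and 3 identify the best residual exponent of stable methods on Gaussian instances of (P), including its leading constant as $\alpha/\epsilon\to\infty$. A number of convex quadratic programs that does not grow with the dimension attains it. Unlimited preprocessing of $A$ does not improve it. For small $\epsilon$ much better solutions exist, but no method can select them in a way that survives a small perturbation of $b$.

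The results have three limits. First, the bounds match on the logarithmic scale, and they do not determine the best stable residual at a given moderate pair $(\alpha,\epsilon)$. Second, Theorem 1 does not exclude every polynomial-time algorithm. For an iteration whose length grows with $m$, it shows only that a better exponent forces the instability described in part (i). Third, the proofs use independent Gaussian entries, and they do not cover the row-orthonormalized test matrices of Zheng et al. (2012).
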